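# Asymptotically sharp conditions for equitable tours in complete graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tour through an even number $n$ of cities consists of two perfect matchings, and it is equitable if they have the same cost. We consider complete graphs whose edge costs form a set $S$ in an arbitrary abelian group. For every $\varepsilon>0$ and all sufficiently large even $n$, we prove that an equitable tour exists if $|S-S|\le(1-\varepsilon)n$, and also if $|S|\le(2-\varepsilon)\sqrt n$. Neither constant can be improved. In particular, every edge coloring with at most $(2-\varepsilon)\sqrt n$ colors has a tour whose two matchings use each color equally often; this was known for two colors. For costs in $\{0,\dots,W\}^k$ with $k$ fixed, the largest $W$ that guarantees an equitable tour is $(\frac12+o(1))n^{1/k}$. If $W$ is at most a small constant times $n^{1/k}$, we also show that random sampling finds such a tour in expected polynomial time.

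*Keywords:* Combinatorial optimization, Traveling Salesman Problem, Balanced optimization, Equitable Hamiltonian cycle, Zero-sum problems

## 1. Introduction

We study when the Equitable Traveling Salesman Problem (ETSP) has optimum value zero. Take a complete graph on an even number $n$ of vertices, with a cost on every edge. The odd-numbered and the even-numbered edges of a tour form two perfect matchings, and the ETSP asks for a tour that brings their costs as close together as possible. Kinable, Smeulders, Delcour, and Spieksma (2017) introduced the problem, picturing two travelers who take turns pedaling one bike. They call a tour *equitable* if the two costs are equal.

The ETSP is a balanced optimization problem in the sense of Martello, Pulleyblank, Toth, and de Werra (1984). Kinable et al. (2017) prove that it is NP-hard on complete graphs, using exponentially large costs. Yet all nine complete TSPLib instances in their experiments have an equitable tour, and for eight of them one appears among 10,000 random tours. Their linear relaxations cannot separate the two situations, since both have value zero on complete graphs. This raises the question of which cost structures force an equitable tour.

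Ophelders, Lambers, Spieksma, and Vredeveld (2021) answer it for two costs. They show that every red-blue coloring of a complete graph of even order $n\ge6$ has a tour whose matchings contain equally many red edges. With more colors, one equation per color has to hold. The same happens when the travelers want to share several quantities at once, such as distance, time and ascent. We treat all these cases together by taking the costs in an abelian group.

A closely related problem only asks for a tour in which every color appears an even number of times. Boyadzhiyska, Das, Lesgourgues, and Petrova (2025) show that such a tour exists if there are at most $(1/\sqrt2-o(1))\sqrt n$ colors, and that it need not exist with $\frac{3}{\sqrt2}\sqrt n$ colors. Their proof uses the fact that one local change corrects a parity, which has no analogue for exact counts. Cycles whose ordinary sum vanishes in a finite group are studied by Alon and Krivelevich (2021), Mészáros and Steiner (2021), and Wang and Wang (2026). Hogan, Scott, and Tsarev (2026) find spanning subgraphs whose color counts are approximately balanced.

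Our main result is that, for large even $n$, an equitable tour exists whenever the costs have at most $(1-\varepsilon)n$ distinct differences, or take at most $(2-\varepsilon)\sqrt n$ distinct values. The costs themselves may be arbitrarily large, and the group may have any rank. Both constants are best possible. For small integer cost vectors of fixed dimension, we also find the order of the smallest possible fraction of equitable tours.

The proof has two parts. First, a determinant identity and Hadamard's inequality give many equitable cycles that miss few vertices. The identity is a form of the classical character expansion of the class of long cycles, used for pairs of matchings by Raz and Spieker (1995) and by Kane, Lovett, and Rao (2019). Second, we insert the missing vertices by the absorbing method of Rödl, Ruciński, and Szemerédi (2006). Our local change is the mono-color 2-opt move of Kinable et al. (2017). Four-cycle switches, and attaching a vertex by the pigeonhole principle, also appear in Boyadzhiyska et al. (2025). To obtain exact equality, we use a shattering argument that lets switches act with either sign.

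Section 2 states the results and gives the extremal instances. Section 3 constructs the almost spanning cycles, and Section 4 completes them to tours. Section 5 deals with random tours, and Section 6 concludes.

## 2. Thresholds for equitable tours

An *instance* consists of a complete graph on a set $V$ of even size $n\ge4$, an abelian group $\Gamma$, and a cost $d(uv)\in\Gamma$ for each edge $uv$. We write $S$ for the set of costs that occur, and $c(M)$ for the total cost of a matching $M$. For subsets of $\Gamma$, we write $S-S$ for the set of differences and $hS$ for the set of sums of $h$ elements, with repetition allowed.

**Definition 1.** Let $\mathbf x=(x_1,\dots,x_\ell)$ be an ordering of $\ell\ge4$ vertices, with $\ell$ even, and put $x_{\ell+1}=x_1$. Its *imbalance* is
$$\Delta(\mathbf x)=\sum_{i=1}^{\ell}(-1)^{i-1}d(x_ix_{i+1}).$$
The ordering, and the cycle that it describes, are *equitable* if $\Delta(\mathbf x)=0$.

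A coloring with $r$ colors is the instance with $\Gamma=\mathbb Z^r$ in which the $i$-th color costs the $i$-th unit vector. A tour is then equitable precisely when its two matchings use each color equally often.

**Theorem 2.** *For every $\varepsilon>0$ there is an $n_0$ with the following property. An instance of even order $n\ge n_0$, over any abelian group, has an equitable tour if*

*(a) $|S-S|\le(1-\varepsilon)n$, or*

*(b) $|S|\le(2-\varepsilon)\sqrt n$.*

The next theorem shows that one awkward vertex can prevent equity just above these bounds. Its construction adapts Proposition 2.1 of Boyadzhiyska et al. (2025).

**Theorem 3.** *For every even $n\ge4$, each of the following classes contains an instance without an equitable tour:*

*(i) costs in any given abelian group with at least $n-1$ elements;*

*(ii) costs in $\{0,\dots,W\}^k\subset\mathbb Z^k$, where $(2W)^k\ge n-1$;*

*(iii) colorings with at most $2\lceil\sqrt n\rceil-1$ colors, and likewise integer costs with at most that many values.*

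**Proof.** Fix a vertex $v$. Suppose that a homomorphism $\varphi:\Gamma\to\Gamma'$ and a map $p:V\setminus\{v\}\to\Gamma'$ satisfy $\varphi(d(xy))=p(x)+p(y)$ for all edges not at $v$. Put $f(u)=\varphi(d(vu))-p(u)$. For a tour $(v,u,\dots,u')$ the sum telescopes, giving $\varphi(\Delta)=f(u)-f(u')$. Hence no tour is equitable if $f$ is injective.

For (i), give distinct costs to the edges at $v$ and cost zero to the others. Take $p=0$, and let $\varphi$ be the identity.

For (ii), assign distinct pairs $(a(u),b(u))\in\{0,W\}^k\times\{0,\dots,W-1\}^k$ to the vertices $u\ne v$. Put $d(vu)=b(u)$, and put $d(xy)=|a(x)-a(y)|$ coordinatewise on the other edges. Let $\varphi$ be reduction modulo $2W$, and take $p=\varphi(a)$.

For (iii), let $\ell=\lceil\sqrt n\rceil$ and assign distinct pairs $(a(u),b(u))\in\mathbb Z_\ell^2$. Color $vu$ with $(0,b(u))$, and color every other edge $xy$ with $(a(x)+a(y),0)$. Let $\varphi$ send the unit vector of each color to that element of $\mathbb Z_\ell^2$, and take $p=(a,0)$.

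In each case $f$ is injective. Finally, giving the $i$-th color the integer cost $n^i$ does not change which tours are equitable. □

**Corollary 4.** *Let $n\to\infty$ through even integers. The largest number of colors, or of distinct real costs, that guarantees an equitable tour is $(2+o(1))\sqrt n$. For fixed $k$, the largest $W$ such that all instances with costs in $\{0,\dots,W\}^k$ have an equitable tour is $(\frac12+o(1))n^{1/k}$.*

**Proof.** Combine Theorems 2 and 3, noting that $|S-S|\le(2W+1)^k$ in the second case. □

A constant factor below the second threshold, equitable tours are also easy to find.

**Theorem 5.** *For every $k\ge1$ there is a $\delta>0$ with the following property. If $n$ is even and the costs lie in $\{0,\dots,W\}^k$, where $1\le W\le\delta n^{1/k}$, then at least a fraction $\delta(W\sqrt n)^{-k}$ of all tours is equitable.*

Thus random sampling finds an equitable tour after $O((W\sqrt n)^k)$ trials in expectation. The fraction is best possible up to a constant. Indeed, with independent uniform costs, each fixed tour is equitable with probability $O((W\sqrt n)^{-k})$.

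In asymptotic notation, all estimates depend only on $\varepsilon$, or on $k$ for Theorem 5. We use the following standard results.

* **Plünnecke's inequality** (see Tao & Vu, 2006, Chapter 6). If $A,B$ are finite nonempty subsets of an abelian group and $|A+B|\le\rho|A|$, then $|hB|\le\rho^h|A|$ for all $h\ge1$.
* **Pajor's lemma** (Pajor, 1985). A family $\mathcal F$ of subsets of a finite set shatters at least $|\mathcal F|$ sets. Here $R$ is *shattered* if every subset of $R$ equals $F\cap R$ for some $F\in\mathcal F$.
* **Bounded differences** (see McDiarmid, 1998). Suppose that a real function of a uniformly random permutation of $\ell$ objects changes by at most $C$ under a transposition. Then its variance is at most $C^2\ell$, and it exceeds its mean by $\lambda$ with probability at most $\exp(-\lambda^2/(2C^2\ell))$.
* **The permanent inequality** of Carlen, Lieb, and Loss (2006). A nonnegative $\ell\times\ell$ matrix whose rows all have Euclidean norm $\sqrt\ell$ has permanent at most $\ell!$.

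## 3. Equitable cycles through almost all vertices

Two random perfect matchings often have the same cost, by the pigeonhole principle. In this section we show that, after few vertices are deleted, this stays true when the matchings must form a single cycle.

### 3.1. A determinant inequality

Let $A$ and $B$ be disjoint sets of $m$ vertices each. We regard a bijection $\pi:A\to B$ as a matching. Let $q(A,B)$ be the probability that two independent uniform bijections have the same cost, with $q(\emptyset,\emptyset)=1$. By the Cauchy–Schwarz inequality, $q(A,B)\ge1/|mS|$. An *$(A,B)$-ordering* has $A$ in the odd positions and $B$ in the even positions. Put $K=1.01$.

**Lemma 6.** *Let $m\ge2$. Suppose that for every $s\le m$, the average of $q(A\setminus I,B\setminus J)$ over all $s$-element sets $I\subseteq A$ and $J\subseteq B$ is at most $K^sq(A,B)$. Then a uniformly random $(A,B)$-ordering is equitable with probability at least $q(A,B)/10$.*

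**Proof.** Write $q=q(A,B)$. Let $\pi,\sigma$ be independent uniform bijections, with permutation matrices $P_\pi,P_\sigma$. Write $P[I,J]$ for a submatrix. By the Cauchy–Binet formula,
$$h(z):=\det(\mathrm{Id}-zP_\pi P_\sigma^{T})=\sum_{s=0}^m(-z)^se_s,\qquad e_s=\sum_{|I|=|J|=s}\det P_\pi[I,J]\,\det P_\sigma[I,J].$$
Also $h(z)=\prod(1-z^\ell)$, where $\ell$ runs over the cycle lengths of $\sigma^{-1}\pi$. Let $\mathcal E$ be the event that $\sigma^{-1}\pi$ is a single cycle. Then $h(1)=0$ and $h'(1)=-m\mathbf 1_{\mathcal E}$, so
$$m\mathbf 1_{\mathcal E}=3h(1)-h'(1)=\sum_{s=0}^m(-1)^s(3-s)e_s.$$

The event $\mathcal E$ has probability $1/m$. Given $\mathcal E$, the pair $(\pi,\sigma)$ is distributed as the two matchings of a random $(A,B)$-ordering. The probability in the lemma therefore equals
$$\sum_{s=0}^m(-1)^s(3-s)N_s,\qquad N_s=\mathbb E\big[e_s\mathbf 1_{c(\pi)=c(\sigma)}\big].\tag{1}$$

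We may assume that $\Gamma$ is generated by $S$. Its characters $\chi$ form a compact group, and $\int\chi(\gamma)\,d\chi=\mathbf 1_{\gamma=0}$ for the Haar probability measure. Let $Z$ be the $A\times B$ matrix with entries $\chi(d(ab))$. The minor $\det P_\pi[I,J]$ is zero unless $\pi(I)=J$, in which case it is the sign of the induced bijection. Hence
$$\mathbb E\big[\chi(c(\pi))\det P_\pi[I,J]\big]=\frac1{m!}\det Z[I,J]\;\operatorname{per}Z[A\setminus I,B\setminus J].$$
By independence,
$$N_s=\frac1{m!^2}\sum_{|I|=|J|=s}\int\big|\det Z[I,J]\big|^2\,\big|\operatorname{per}Z[A\setminus I,B\setminus J]\big|^2\,d\chi.$$
Hadamard's inequality bounds the first factor by $s^s$. The second factor has integral $(m-s)!^2\,q(A\setminus I,B\setminus J)$. Thus
$$N_0=q,\qquad 0\le N_s\le\frac{s^s}{s!^2}K^sq.$$

The negative coefficients in (1) belong to $s=1$ and to the even $s\ge4$. Put $a_s=(s-3)s^sK^s/s!^2$. Then $a_4<0.463$, $a_6<0.287$ and $a_8<0.056$. For $s\ge8$,
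$$\frac{a_{s+2}}{a_s}\le\frac{s-1}{s-3}\cdot\frac{e^2K^2}{(s+1)(s+2)}<\frac18.$$
So (1) is at least $(3-2.02-0.463-0.287-0.064)\,q>q/10$. □

**Lemma 7.** *Let $m=n/2$ and $L=|mS|$, and suppose that $m-101\ln L\ge2$. For every partition $(A,B)$ of $V$ into equal parts, there are $A'\subseteq A$ and $B'\subseteq B$ with $|A'|=|B'|\ge m-101\ln L$ such that a random $(A',B')$-ordering is equitable with probability at least $1/(10L)$.*

**Proof.** Choose subsets of equal size that maximize $K^{|A'|}q(A',B')$. Comparison with $(A,B)$ gives $K^{|A'|}\ge K^m/L$, which is the required bound on the size. Comparison with subsets of $A'$ and $B'$ gives the hypothesis of Lemma 6. Finally, $q(A',B')\ge1/L$. □

### 3.2. Growth of sumsets

Both conditions of Theorem 2 imply $|S-S|\le4n$. Until the end of Section 4, we assume this inequality and that $n$ is large. Put $j=\lceil n^{0.48}\rceil$.

**Lemma 8.** *We have $\ln|hS|=O(\sqrt n\log^2n)$ for $1\le h\le n$, and $|2jS-2jS|\le n^{0.32j}$.*

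**Proof.** We use the standard argument with dissociated sets. Let $\Lambda$ be a maximal subset of $S$ whose subset sums are all distinct, and put $\lambda=|\Lambda|$. Every element of $S$ is a combination of $\Lambda$ with coefficients in $\{-1,0,1\}$. Hence $|hS|\le(2h+1)^\lambda$.

Put $\ell=\lceil\log_2(4n)\rceil$ and $\rho=4n/|S|\ge1$. Plünnecke's inequality, with $A=-S$ and $B=S$, gives $|\ell S|\le\rho^\ell|S|\le(2\rho)^\ell$. If $\lambda\ge\ell$, then $(\lambda/\ell)^\ell\le\binom\lambda\ell\le|\ell S|$. In either case $\lambda\le2\rho\ell$, so
$$\lambda\le\min\{|S|,\,8n\ell/|S|\}\le\sqrt{8n\ell}.$$
This proves the first assertion.

For the second, it suffices to show that $|2jS|\le n^{0.16j}$. If $|S|>n^{0.55}$, then $\ln|2jS|=O(n^{0.45}\log^2n)=o(j)$. Otherwise,
$$|2jS|\le\binom{|S|+2j}{2j}\le\Big(\frac{e(|S|+2j)}{2j}\Big)^{2j}\le n^{0.16j}.\qquad\square$$

**Lemma 9.** *There is a set $X\subset V$ of even size at most $n^{0.51}$ such that a uniformly random ordering of $V\setminus X$ is equitable with probability at least $e^{-o(n)}$.*

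**Proof.** Apply Lemma 7 to each of the $\binom n{n/2}$ partitions $(A,B)$. By Lemma 8, the set $X=V\setminus(A'\cup B')$ has at most $n^{0.51}$ elements, and $L=e^{o(n)}$. There are $e^{o(n)}$ sets of this size. So one set $X$ arises from at least $e^{-o(n)}\binom n{n/2}$ partitions.

Each pair $(A',B')$ belonging to this $X$ arises from at most $2^{|X|}$ partitions. These pairs therefore form at least a fraction $e^{-o(n)}$ of the partitions of $V\setminus X$ into equal parts. The odd and even positions of a random ordering give a uniformly random such partition, and the lemma follows. □

## 4. Inserting the remaining vertices

We now prove Theorem 2. Assume that $\varepsilon<1$ and that (a) or (b) holds. Fix $\eta>0$ sufficiently small in terms of $\varepsilon$, and let $n$ be sufficiently large in terms of both.

### 4.1. Reduced costs

Given a map $p:V\to S$ and an element $\kappa\in\Gamma$, define the *reduced cost*
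$$\bar d(xy)=d(xy)-p(x)-p(y)-\kappa.$$
Every ordering has the same imbalance under $\bar d$ as under $d$. Given also a set $H\subseteq\Gamma$ with $0\in H=-H$, call an edge *good* if its reduced cost lies in $H$, and *bad* otherwise. In the application, $H$ consists of errors that we can correct. The next lemma finds, for any vertex, two neighbors whose edges cancel up to such errors.

**Lemma 10.** *Suppose that at most $2\eta n^2$ edges are bad. Let $v\in V$, and let $Y\subseteq V\setminus\{v\}$ have at least $(1-40\sqrt\eta)n$ elements. Then there are distinct $u,u'\in Y$ with $\bar d(vu)-\bar d(vu')\in6H$.*

**Proof.** Put $f(u)=d(vu)-p(u)$, so that $\bar d(vu)-\bar d(vu')=f(u)-f(u')$. The values of $f$ lie in $S-S$. Under (a) we have $|Y|>|S-S|$, so two of them coincide.

Now assume (b), put $r=|S|$, and suppose that the conclusion fails. Delete from $Y$ the vertices that lie on more than $\sqrt\eta\,n$ bad edges. There are at most $4\sqrt\eta\,n$ of them. In the rest of this proof, we only consider good edges with both ends in $Y$. We make two observations.

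1. The map $u\mapsto(d(vu),p(u))$ is injective on $Y$. Hence $p$ takes each value at most $r$ times on $Y$.
2. For $y\in Y$, the map $u\mapsto(d(vu),d(yu))$ is injective on the good neighbors of $y$. Indeed, equal images would give $f(u)-f(u')=\bar d(yu)-\bar d(yu')\in2H$. Hence each cost occurs on at most $r$ good edges at $y$.

Call a cost *popular* if at least $\eta n^2/r$ good edges have it, and let $Q$ be the set of popular costs. At most $\eta n^2$ good edges have an unpopular cost, so some $y\in Y$ lies on at most $3\eta n$ of them. By the second observation, the number of good neighbors $u$ of $y$ with $d(yu)\in Q$ and $d(vu)\notin Q$ is at most
$$|Q|(r-|Q|)\le r^2/4\le(1-\varepsilon/2)n.$$
Therefore the set $Y'=\{u\in Y:d(vu)\in Q\}$ has at least $(\varepsilon/2-45\sqrt\eta-3\eta)n-1\ge\varepsilon n/4$ elements.

Fix $u\in Y'$. By the second observation, the good edges of cost $d(vu)$ cover at least $2\eta n^2/r^2\ge\eta n/2$ vertices. By the first, $p$ takes at least $\eta n/(2r)$ values on these vertices. For each such value, choose a vertex $z$ attaining it and a good edge $xz$ of cost $d(vu)$. The vertices $x$ and $u$, which may coincide, have at least $n/2$ common good neighbors $w$. On these, $d(uw)$ takes at least $n/(2r)$ values. Moreover,
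$$f(u)-\big(p(z)+d(xw)-d(uw)+\kappa\big)=\bar d(xz)-\bar d(xw)+\bar d(uw)\in3H.$$

Thus at least $\eta n^2/(4r^2)\ge\eta n/16$ triples $(\alpha_1,\alpha_2,\alpha_3)\in S^3$ satisfy $f(u)-(\alpha_1+\alpha_2-\alpha_3+\kappa)\in3H$. No triple serves two vertices $u,u'$, since then $f(u)-f(u')\in6H$. It follows that $\varepsilon\eta n^2/64\le r^3\le8n^{3/2}$, which is false for large $n$. □

### 4.2. Switches

Take $X$ from Lemma 9, and put $V'=V\setminus X$ and $n'=|V'|$. Set
$$\theta=\eta/72,\qquad t=72\lfloor\theta n/2880\rfloor\le\theta n/40.$$
Split $[t]=\{1,\dots,t\}$ into 72 intervals $T_1,\dots,T_{72}$ of equal length.

Let $\mathbf x$ be an ordering of $V'$. For $i\in[t]$, *block* $i$ consists of the positions $4i-3,\dots,4i$, and *switch* $i$ exchanges its two middle entries. Define
$$g(w,x,y,z)=d(wy)+d(xz)-d(wx)-d(yz).$$
Switch $i$ adds the *gain* $g_i=g(x_{4i-3},x_{4i-2},x_{4i-1},x_{4i})$ to the imbalance, whichever other switches are performed.

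Let $R\subseteq[t]$ be a set of switches at our disposal, and let $U\subseteq[t]$ be a set of switches already spent. For $1\le\rho\le72$, let $D_\rho(U)$ be the set of all sums $\sum\pm g_i$ over at most $2j$ distinct indices from $(R\cap T_\rho)\setminus U$. The empty sum is included. Put
$$D(U)=\bigcap_{\rho=1}^{72}D_\rho(U),\qquad H(U)=D(U)+D(U).$$
Call $U$ *small* if $|U|\le n^{0.995}$. There are $e^{o(n)}$ small sets.

**Lemma 11.** *There are an ordering $\mathbf x$ of $V'$ and a set $R\subseteq[t]$ with the following two properties.*

*(P1) For all coefficients $\xi_i\in\{-1,0,1\}$, $i\in R$, some set of switches turns $\mathbf x$ into an ordering with imbalance $\sum_{i\in R}\xi_ig_i$.*

*(P2) For every small $U$ there are $p:V\to S$ and $\kappa\in\Gamma$ such that, with $H=H(U)$, at most $2\eta n^2$ edges are bad, and at most $30\eta n$ bad edges have the form $x_ix_{i'}$ with $4t<i<i'\le i+5$.*

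**Proof.** Choose $\mathbf x$ and $R$ independently and uniformly at random. We show that (P1) holds with probability at least $e^{-o(n)}$, while (P2) fails with probability at most $e^{-\Omega(n)}$.

*Step 1: property (P1).* Let $\mathcal F$ be the family of sets of switches that turn $\mathbf x$ into an equitable ordering. Each fixed set of switches preserves the uniform distribution, so Lemma 9 gives $\mathbb E|\mathcal F|/2^t\ge e^{-o(n)}$. By Pajor's lemma, $\mathcal F$ shatters $R$ with at least this probability.

Suppose that it does. Given the $\xi_i$, choose $F\in\mathcal F$ with $F\cap R=\{i:\xi_i=-1\}$. Remove these indices from $F$, and add those with $\xi_i=1$. The imbalance changes from $0$ to $\sum\xi_ig_i$.

*Step 2: most values of $g$ lie in $D(U)$.* By a quadruple we mean an ordered tuple of four distinct vertices of $V'$. Fix a small $U$ and an index $\rho$. Reveal the blocks in order, together with the membership of their indices in $R$.

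For $i\in T_\rho\setminus U$, define $D^{<i}$ like $D_\rho(U)$, but using only indices below $i$. Call $i$ *open* if more than a fraction $\theta$ of all quadruples have their $g$-value outside $D^{<i}$. Call $i$ *new* if $i\in R$ and $g_i\notin D^{<i}$. At most a fraction $16t/n'\le\theta/2$ of the quadruples meets the vertices already revealed. Hence, given the past, an open index is new with probability at least $\theta/4$.

The number $M$ of new indices is always small. If two different $j$-element sets of new indices had the same total gain, then the largest index in their symmetric difference would not be new. These totals lie in $2jS-2jS$, so Lemma 8 gives $\binom Mj\le n^{0.32j}$. Thus $M\le jn^{0.32}\le2n^{0.8}$.

If more than a fraction $\theta$ of the quadruples have their value outside $D_\rho(U)$, then all $\Omega(n)$ indices in $T_\rho\setminus U$ are open. The number of indices that are new or not open dominates a binomial variable with $|T_\rho\setminus U|$ trials and success probability $\theta/4$. By Chernoff's bound, this case has probability $e^{-\Omega(n)}$.

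Take a union bound over $\rho$ and $U$. With probability $1-e^{-\Omega(n)}$, for every small $U$, all but a fraction $\eta$ of the quadruples have their value in $D(U)$.

*Step 3: property (P2).* Condition on $R$ and on the first $4t$ entries of $\mathbf x$, and assume the conclusion of Step 2. Fix a small $U$. For five distinct vertices $o,a,b,y,z$ of $V'$, we have
$$g(y,o,z,a)+g(z,o,a,b)=\big[d(yz)-d(oy)-d(oz)\big]-\big[d(ab)-d(oa)-d(ob)\big].\tag{2}$$
The left side lies in $H(U)$ for all but a fraction $2\eta$ of the choices. Fix $o,a,b$ such that this holds for all but a fraction $2\eta$ of the pairs $(y,z)$.

Put $p(y)=d(oy)$ for $y\in V\setminus\{o\}$, choose $p(o)\in S$ arbitrarily, and put $\kappa=d(ab)-d(oa)-d(ob)$. The right side of (2) is then $\bar d(yz)$. So at most $\eta n^2$ bad edges avoid $X\cup\{o,a,b\}$. Only $o(n^2)$ edges meet this set, which gives the first bound in (P2).

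The entries after position $4t$ are still a uniformly random ordering of at least $0.9n$ vertices. The expected number of bad edges $x_ix_{i'}$ with $4t<i<i'\le i+5$ is at most $5n\cdot2\eta n^2/(0.4n^2)=25\eta n$. A transposition changes this number by at most 20. So it exceeds $30\eta n$ with probability $e^{-\Omega(n)}$. A union bound over $U$ completes the proof. □

### 4.3. The insertion procedure

**Proof of Theorem 2.** Take $\mathbf x$ and $R$ from Lemma 11. We insert the vertices of $X$ in pairs, one pair per round. We maintain an ordering $\mathbf y$ of $V'$ and the vertices inserted so far, a set $U\subseteq R$, and a set of *marked* vertices. They satisfy three conditions:

1. The orderings $\mathbf y$ and $\mathbf x$ agree in the first $4t$ positions.
2. If $x_i$ and $x_{i+1}$ are both unmarked, then $x_{i+1}$ directly follows $x_i$ in $\mathbf y$.
3. We have $\Delta(\mathbf y)=\Delta(\mathbf x)+\sum_{i\in U}\xi_ig_i$ for some signs $\xi_i\in\{-1,1\}$.

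Initially $\mathbf y=\mathbf x$, the set $U$ is empty, and nothing is marked. Each round marks ten vertices and adds at most $144j$ indices to $U$. There are at most $n^{0.51}/2$ rounds, so $U$ stays small and $o(n)$ vertices are marked.

Consider a round that inserts $v$ and $v'$. Take $p$ and $\kappa$ from (P2) for the current $U$, and put $H=H(U)$. Call $x_i$ *clean* if:

* $i>4t$ and $x_i$ is unmarked;
* $x_i$ lies on at most $\sqrt\eta\,n$ bad edges;
* $x_i$ lies on none of the at most $30\eta n$ bad edges singled out in (P2).

All but at most $4t+4\sqrt\eta\,n+60\eta n+o(n)\le5\sqrt\eta\,n$ vertices of $V$ are clean. Hence there are six consecutive clean vertices $a,z_1,z_2,z_3,z_4,b$ in $\mathbf x$. We call them the *dock*. All edges between them are good.

Call $x_i$, with $1<i<n'$, *available* if each of $x_{i-1},x_i,x_{i+1}$ is clean, lies outside the dock, and has good edges to all six dock vertices. At most $3(11\sqrt\eta\,n+6)+2\le34\sqrt\eta\,n$ vertices of $V$ are not available. Lemma 10 gives distinct available vertices $u,u'$ with
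$$\bar d(vu)-\bar d(vu')\in6H.$$
Apply the lemma again, to the available vertices other than $u,u'$ that have a good edge to $u'$. This gives distinct vertices $w,w'$ with
$$\bar d(v'w)-\bar d(v'w')\in6H.$$

Now change $\mathbf y$ as follows. Move $z_1,z_2,z_3,z_4$ to the places of $u,u',w,w'$, respectively, and replace the dock by the segment
$$a,\ u,\ v,\ u',\ w,\ v',\ w',\ b.$$
Mark the six dock vertices and $u,u',w,w'$. Conditions 1 and 2 are preserved.

This operation removes the five edges along the dock and at most eight edges at $u,u',w,w'$. Apart from the edges at $v$ and $v'$, it adds $au$, $u'w$, $w'b$ and at most eight edges at the new places of $z_1,\dots,z_4$. These edges, at most 24 in all, are good. This remains true when some of $u,u',w,w'$ are adjacent, because edges between dock vertices are good.

All other edges of $\mathbf y$ keep their sign in the imbalance, since their positions shift by 0 or 2. The two edges at $v$ have opposite signs, and so do the two edges at $v'$. Computing with reduced costs, we see that the imbalance changes by an element of
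$$24H+6H+6H=72\,D(U).$$

Write this change as $\gamma_1+\dots+\gamma_{72}$ with $\gamma_\rho\in D(U)$. Express $\gamma_\rho$ as a signed sum of at most $2j$ gains with distinct indices in $(R\cap T_\rho)\setminus U$. Since the intervals $T_\rho$ are disjoint, no index is used twice. Adding these indices to $U$ restores condition 3.

After the last round, $\mathbf y$ is an ordering of $V$. By (P1), there is a set $F$ of switches with
$$\Delta(\mathbf x)+\sum_{i\in F}g_i=-\sum_{i\in U}\xi_ig_i.$$
By condition 1, these switches have the same gains in $\mathbf y$ as in $\mathbf x$. By condition 3, performing them in $\mathbf y$ gives an equitable tour. □

## 5. Random tours

For small integer cost vectors, Lemma 6 applies without deleting any vertices.

**Proof of Theorem 5.** We take $\delta$ small in terms of $k$. Since $n\ge\delta^{-k}$, we may assume that $n$ is large.

Let $A,B$ be disjoint sets of $\ell$ vertices each, with $n/4\le\ell\le n/2$. Write $q=q(A,B)$, and let $\mu(\gamma)$ be the probability that a random bijection $\pi:A\to B$ has cost $\gamma$. Each coordinate of $c(\pi)$ has variance at most $4W^2\ell$. By Chebyshev's inequality, $\mu$ puts at least half its mass on $O((W\sqrt n)^k)$ points. Hence
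$$q=\sum_\gamma\mu(\gamma)^2=\Omega\big((W\sqrt n)^{-k}\big),\qquad\text{and in particular }q\ge n^{-k-1}.\tag{3}$$

We claim that
$$\frac1{\ell^2}\sum_{a\in A,\,b\in B}q(A\setminus\{a\},B\setminus\{b\})\le Kq.\tag{4}$$
For $\mu(\gamma)>0$, put $h_{ab}(\gamma)=\Pr[c(\pi)=\gamma\mid\pi(a)=b]/\mu(\gamma)$. For each $a$, these numbers have average 1 over $b$. So the left side of (4) equals
$$q+\sum_\gamma\mu(\gamma)^2\,\Phi(\gamma),\qquad\Phi(\gamma)=\frac1{\ell^2}\sum_{a,b}(h_{ab}(\gamma)-1)^2.$$
Since $h_{ab}\le n$, the terms with $\mu(\gamma)<n^{-k-5}$ contribute at most $n^{-k-3}\le q/n^2$.

Fix $\gamma$ with $\mu(\gamma)\ge n^{-k-5}$. At most one transposition turns $\pi$ into a uniform bijection subject to $\pi(a)=b$. It changes each coordinate of the cost by at most $2W$. Therefore
$$h_{ab}\le M:=\frac{\nu(\gamma)}{\mu(\gamma)}+\sqrt n,\qquad\nu(\gamma)=\sum_{\|\beta\|_\infty\le2W}\mu(\gamma+\beta).$$
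Apply the permanent inequality to the matrix $(\sqrt{h_{ab}})$, and then apply Jensen's inequality conditionally on $c(\pi)=\gamma$. This gives
$$1\ge\mathbb E\prod_a\sqrt{h_{a\pi(a)}}\ge\mu(\gamma)\exp\Big(\frac1{2\ell}\sum_{a,b}h_{ab}\ln h_{ab}\Big).$$

The function $(x\ln x-x+1)/(x-1)^2$ is decreasing. So $(x-1)^2\le(2M/\ln M)(x\ln x-x+1)$ for $0\le x\le M$. Together with $\ln M\ge\frac12\ln n$, this yields
$$\Phi(\gamma)\le\frac{2M}{\ln M}\cdot\frac{2\ln(1/\mu(\gamma))}{\ell}\le\frac{8(k+5)M}{\ell}.$$
By the Cauchy–Schwarz inequality, $\sum_\gamma\mu(\gamma)\nu(\gamma)\le(4W+1)^kq$. Summing over $\gamma$ gives
$$\sum_\gamma\mu(\gamma)^2\Phi(\gamma)\le\frac q{n^2}+\frac{32(k+5)\big((4W+1)^k+\sqrt n\big)}{n}\,q.$$
For small $\delta$ this is at most $q/100$, which proves (4).

Now let $(A,B)$ be any partition of $V$ into equal parts. Iterating (4) verifies the hypothesis of Lemma 6 for $s\le n/4$. For larger $s$ it holds because $K^sq(A,B)\ge1$, by (3). So a random $(A,B)$-ordering is equitable with probability $\Omega((W\sqrt n)^{-k})$. Averaging over the partitions proves the theorem. □

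## 6. Conclusion

On large complete graphs of even order, an equitable tour exists if the costs have at most $(1-\varepsilon)n$ distinct differences or at most $(2-\varepsilon)\sqrt n$ distinct values. Instances with a single awkward vertex show that both constants are optimal. For integer cost vectors of fixed dimension, a constant factor below the threshold, random sampling solves the problem in expected polynomial time.

The results are asymptotic, and our constants are too weak to cover the benchmark instances of Kinable et al. (2017). We have also assumed that both matchings use the same costs. The proof of Theorem 2 does not give a polynomial algorithm, because it does not find the cycle of Lemma 9 efficiently. We leave open whether an equitable tour can be found in polynomial time for $(2-\varepsilon)\sqrt n$ colors, and whether $|S-S|\le n-C$ already guarantees one for some absolute constant $C$.
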